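# A min-cut law for learning deep random networks: Bayes-optimal test error, learned components, and optimality of kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a fully connected network with independent Gaussian weights can be learned from $n$ labelled examples in dimension $d$. For deep networks of growing width, the Bayes-optimal test error has been established only for samples so small that the network reduces to a generalized linear model. Replica calculations reach larger samples, but they are not rigorous and take all widths proportional to $d$.

We determine this error for every fixed depth, all activations of polynomial growth, arbitrary large widths, and every $n$, up to a constant factor in $n$ and an arbitrarily small additive term. The activations define a Galton–Watson tree, and the widths give each tree a dimension through a minimum-cut rule. The Bayes-optimal error is the probability that this dimension exceeds $n$. When the widths and the sample size are powers of $d$, we obtain the exact limiting error, and the components of the network that are learned, for all but finitely many exponents of $n$.

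We also prove that, at any depth, kernel ridge regression is asymptotically Bayes-optimal when $n=o(dN_*)$, where $N_*$ is the smallest hidden width. This threshold is sharp for ReLU and tanh networks. It can lie far below the number of weights.

## 1 Introduction

### 1.1 Background

Suppose that we observe $\mathcal D_n=(x^{(j)},y_j)_{j\le n}$, with i.i.d. covariates $x^{(j)}\in\mathbb R^d$ and responses $y_j=f(x^{(j)})+\sqrt\Delta\,z_j$, where the $z_j$ are independent standard Gaussians. The target $f$ is a network with $L\ge1$ hidden layers of widths $N_1,\dots,N_L$. With $N_0=d$ and $N_{L+1}=1$, it is given by
$$
\phi^0=x,\qquad \phi^l=\sigma_l\Big(\frac{W^l\phi^{l-1}}{\sqrt{N_{l-1}}}\Big)\quad(1\le l\le L+1),\qquad f(x)=\phi^{L+1}. \tag{1}
$$
The matrices $W^l\in\mathbb R^{N_l\times N_{l-1}}$ have independent $\mathsf N(0,1)$ entries, and the activations act entrywise. We call the readout *linear* if $\sigma_{L+1}(t)=t$.

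The learner knows the architecture but not the weights $W=(W^l)$. The best predictor is the posterior mean $\hat f_n(x)=\mathbb E[f(x)\mid\mathcal D_n]$. Its excess test error at a fresh point $x$ is
$$
\mathcal R_n=\mathbb E\big[(f(x)-\hat f_n(x))^2\big].
$$

Cui, Krzakala and Zdeborová [CKZ23] introduced the problem of computing $\mathcal R_n$ for deep networks of growing width. Barbier et al. [BCN+25] state it as two questions: how many samples are needed to reach a given error, and which features of the target are learned from a given budget? Sahraee-Ardakan et al. [SEP+22] had earlier asked for which joint scalings of width, dimension and sample size such a problem collapses to a linear one. Two kinds of answers are available for deep networks.

- **Rigorous reductions.** Camilli et al. [CTBB25] prove a conjecture of [CKZ23]. For odd smooth activations and $n=o(\min_{0\le l\le L}N_l^{3/2})$, the network has the same Bayes-optimal error as a generalized linear model.
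- **Replica calculations.** [BCN+25] give predictions for $N_l\asymp d$ and $n\asymp d^2$. For three or more hidden layers they assume that the Hermite coefficients of orders $0,1,2$ vanish, because the number of order parameters otherwise grows rapidly with the depth.

Neither describes the learning curve of, for example, a ReLU network with two hidden layers of width $d^2$ once $n\gg d^{3/2}$. We give a description that holds for all large widths and all sample sizes.

### 1.2 A min-cut formula for the test error

Normalize the activations so that $\mathbb E\sigma_l(G)^2=1$ for $G\sim\mathsf N(0,1)$. The squared Hermite coefficients of $\sigma_l$ then form a probability distribution on $\{0,1,2,\dots\}$. Grow a random tree $\mathcal T$ from the output down to the inputs, using this distribution for the number of children at level $l$.

Each tree $T$ indexes a component $f_T$ of the network. It is a sum, over all copies of $T$ in the network graph, of the product of the weights and input coordinates on that copy. We will see that the squared norm of $f_T$ tends to $\mathbb P(\mathcal T=T)$.

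Give each vertex of $T$ the width of its layer. For an edge $e$, consider the vertex sets that separate $e$ from the inputs, and take the smallest product of widths over such a set. This product bounds the dimension of the space of functions obtained by varying the weights on $e$. The largest of these minima over the edges is the *cut dimension* $\mathsf D(T)$.

Our result is that $f_T$ is learned when $n\gg\mathsf D(T)$ and is uncorrelated with every predictor when $n\ll\mathsf D(T)$. Thus the learning curve is
$$
\mathsf R(n):=\mathbb P\big(\mathsf D(\mathcal T)>n\big). \tag{2}
$$

Two cuts are always available. Cutting all $p$ inputs costs $d^p$, the number of samples that a kernel method needs for a polynomial of degree $p$. Cutting both ends of the edge costs the number of weights in its layer. The cuts in between describe how a deep network is learned in stages.

### 1.3 Summary of main results

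**Approximation guarantee.** For each $\varepsilon>0$ there is a constant $C$, independent of the widths and of $n$, such that
$$
\mathsf R(Cn)-\varepsilon\le\mathcal R_n\le\mathsf R(n/C)+\varepsilon
$$
whenever $d,N_1,\dots,N_L\ge C$ (Theorem 1). Away from the jumps of $\mathsf R$, the posterior mean is close to the sum of the components with $\mathsf D(T)\le n$.

**Example 1: equal widths.** If all hidden layers have width $N\ge d$, the error can drop at $n\asymp d^k$, at $n\asymp Nd^j$, and at $n\asymp N^2$. Whether a tree is learned depends on its number of inputs and on how evenly one edge can split them.

**Example 2: a narrow first layer.** With two hidden layers and $N_1\le\min(d,N_2)$, only the affine part is learned before $n\asymp dN_1$. After that point, and until $n\asymp N_1N_2$, the error follows the staircase of a kernel method in dimension $N_1$.

**Optimality of kernel ridge regression.** With a linear readout, kernel ridge regression is asymptotically Bayes-optimal for all $n=o(dN_*)$, where $N_*=\min_{1\le l\le L}N_l$. This includes the jumps $n\asymp d^k$, and the threshold is sharp for the usual activations (Theorem 2). For proportional widths the range is $n=o(d^2)$, compared with $n=o(d^{3/2})$ in [CTBB25].

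**Technical contributions.** The same minimum cut controls both directions of the proof. It bounds the fourth moment of the singular values of a random matrix, which shows that no observation carrying $o(\mathsf D(T))$ nats is correlated with $f_T$. It also bounds the rank of a Jacobian, which places $f_T$ near a fixed function class of pseudo-dimension $O(\mathsf D(T))$.

**Scope.** Outside the range of Theorem 2, we do not compute the shape of the curve within a constant factor of a jump. In particular, we do not prove the formulas of [BCN+25] at fixed $n/d^2$. Our results concern sample size and make no claim about computation time.

**Organization.** Section 2 states the master theorem and Section 3 works out the two examples. Section 4 treats kernel ridge regression. Section 5 derives the master theorem from three propositions, which are proved in Appendix A. Appendix B proves Theorem 2.

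### 1.4 Related literature

Bayes-optimal errors are known rigorously for generalized linear models [BKM+19] and committee machines of fixed width [AMB+18]. For one hidden layer of growing width, see [CTB23] for the reduction to a linear model, [MTM+24, XMZK25] for the quadratic activation, and [NB26] for cavity predictions. The closest results for deep networks are [CKZ23, CTBB25, BCN+25], discussed above. Jeon and Van Roy [JVR22] obtain upper bounds for deep random teachers through rate–distortion theory. Daniely, Srebro and Vardi [DSV23] learn such teachers by polynomial approximation.

Kernel methods in high dimension learn one polynomial degree at a time [GMMM21], and their error at $n\asymp d^k$ is computed in [XHM+22]. The kernel of an infinitely wide network is a composition of generating functions [DFS16]. Liang and Tran-Bach [LT22] identified it with the branching process used here. In that theory only the number of inputs of the tree matters, whereas (2) depends on its shape.

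Several of our tools have precedents. Tree expansions are standard in the analysis of iterative algorithms [BLM15, JP24]. Minimum cuts govern the norms of graph matrices [AMP16] and the ranks and entropies of random tensor networks [CFS+16, HNQ+16], and Lemmas 1 and 2 are calculations of that kind. We also use random colorings [AYZ95], the control of bias by mutual information [RZ16], the dimension argument against kernels [KMS20], and a discrete form of the martingale coupling of [EMZ20]. To our knowledge, the formula (2) and the threshold $dN_*$ for deep networks are new.

## 2 Test error of the Bayes-optimal predictor

### 2.1 Setting and definitions

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product over all randomness: the weights, the data and the test point. The Euclidean norm is $|\cdot|$. We set $\underline N=\min_{0\le l\le L}N_l$ and write $a\ll b$ for $a/b\to0$. With $\mathrm{He}_r$ the monic Hermite polynomials, let
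$$
\mu_{l,r}=\frac{\mathbb E[\sigma_l(G)\mathrm{He}_r(G)]}{\sqrt{r!}},\qquad \xi_l(t)=\sum_{r\ge0}\mu_{l,r}^2t^r .
$$

**Definition 1 (Trees).** A *tree* is a finite rooted tree, taken up to isomorphism, whose root has level $L+1$ and in which the children of a vertex of level $l$ have level $l-1\ge0$. Vertices of level $0$ are *inputs*. Vertices of levels $1,\dots,L$ are *hidden*, and may have no children.

We write $T_l$ for the vertices of level $l$ and $p(T)=|T_0|$. A vertex $v$ has level $l(v)$, width $N_v=N_{l(v)}$, and $r_v$ children.

In the random tree $\mathcal T$, each vertex of level $l\ge1$ independently has $r$ children with probability $\mu_{l,r}^2$. Counting the ways to order the children gives
$$
\pi(T):=\mathbb P(\mathcal T=T)=\frac1{|\mathrm{Aut}\,T|}\prod_{v\notin T_0}r_v!\,\mu_{l(v),r_v}^2. \tag{3}
$$
The generating function of $p(\mathcal T)$ is $\xi_{L+1}\circ\dots\circ\xi_1$.

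**Definition 2 (Cut dimension).** A vertex set $S$ *shields* an edge $e$ if every path from an endpoint of $e$ to an input meets $S$. Paths of length zero count. Define
$$
\mathsf D_e(T)=\min_{S\text{ shields }e}\ \prod_{v\in S}N_v,\qquad \mathsf D(T)=\max_e\mathsf D_e(T).
$$
The empty product is $1$, and $\mathsf D(T)=1$ if $T$ has no edge.

Deleting $e$ splits $T$ into two parts, and $\mathsf D_e(T)$ is the product of the minimum cuts in these parts. The two cuts of Section 1.2 give
$$
\mathsf D(T)\le\min\Big\{d^{p(T)},\ \max_lN_{l-1}N_l\Big\}. \tag{4}
$$

**Definition 3 (Components).** A *labelling* $i$ of $T$ gives each vertex an index $i_v\in[N_v]$, with distinct indices within each level. Its monomial is
$$
\chi_i(W,x)=\prod_{(u,v)}W^{l(u)}_{i_ui_v}\prod_{v\in T_0}x_{i_v},
$$
where the first product runs over parent–child pairs. The *component* $f_T$ is the orthogonal projection of $f$, in $L^2$ of the pair $(W,x)$, onto the span of these monomials.

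Each monomial corresponds to one copy of $T$ in the network graph, and to $|\mathrm{Aut}\,T|$ labellings. Distinct monomials are orthonormal, so distinct components are orthogonal. We write $f_{\mathcal F}=\sum_{T\in\mathcal F}f_T$ and $f_{\le t}=\sum_{T:\mathsf D(T)\le t}f_T$.

### 2.2 Assumptions

**Assumption 1 (Inputs and activations).** The coordinates of $x$ are i.i.d. from a fixed law with mean $0$, variance $1$, and finite moments of all orders. Each $\sigma_l$ is measurable, is bounded in absolute value by a polynomial, and satisfies $\mathbb E\sigma_l(G)^2=1$.

The normalization can be arranged by rescaling the argument of the next activation, and the labels for the last one. No continuity is required.

**Assumption 2 (Labels).** Either $\Delta>0$, or $\Delta=0$ and $\sigma_{L+1}$ takes finitely many values.

The second case covers noiseless classification. Constants below may depend on $L$, $\Delta$, the activations, and the law of one input coordinate. They never depend on $d$, the widths, or $n$.

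### 2.3 A master theorem

**Theorem 1 (Min-cut law).** *Under Assumptions 1 and 2, for every $\varepsilon>0$ there is $C\ge1$ such that, for all widths with $\underline N\ge C$ and all $n\ge1$,*
$$
\mathsf R(Cn)-\varepsilon\le\mathcal R_n\le\mathsf R(n/C)+\varepsilon \tag{5}
$$
*and*
$$
\|\hat f_n-f_{\le Cn}\|^2\le\mathsf R(n/C)-\mathsf R(Cn)+\varepsilon. \tag{6}
$$

Call a sequence of problems *non-critical* if $\underline N\to\infty$ and, for every $T$ with $\pi(T)>0$, the ratio $\mathsf D(T)/n$ tends to $0$ or to $\infty$.

**Corollary 1 (Exact limits).**

*(a) Along a non-critical sequence,*
$$
\mathcal R_n\to\sum_{T:\ \mathsf D(T)\gg n}\pi(T),\qquad \|\hat f_n-f_{\le n}\|\to0 .
$$

*(b) Let $d\to\infty$ with $\log_dN_l\to\omega_l\in(0,\infty)$ for $1\le l\le L$ and $\log_dn\to s$. Set $\omega_0=1$, $\omega_{L+1}=0$, and*
$$
\omega(T)=\max_e\ \min_{S\text{ shields }e}\ \sum_{v\in S}\omega_{l(v)},
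$$
*with $\omega(T)=0$ if $T$ has no edge. Then $\omega$ takes finitely many values, and for every $s$ other than these,*
$$
\mathcal R_n\to\mathbb P\big(\omega(\mathcal T)>s\big).
$$

*Proof.* For fixed $C$, dominated convergence shows that $\mathsf R(Cn)$ and $\mathsf R(n/C)$ both tend to the sum in (a). Proposition 1 below gives $\|f_{\le Cn}-f_{\le n}\|\to0$. In (b) we have $\log_d\mathsf D(T)\to\omega(T)$. By (4), this limit is a bounded combination of $\omega_0,\dots,\omega_L$ with nonnegative integer coefficients, and there are finitely many of those. ∎

We make three comments.

- The plateaus do not depend on the noise level or on the law of the input coordinates.
- Theorem 1 assumes no relation between the widths. Some layers may be arbitrarily wider than others.
- The lower bound uses the data only through their mutual information with $W$. The same proof shows that every encoding of the network into $n$ bits has error at least $\mathsf R(Cn)-\varepsilon$.

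## 3 Two examples

The readout is linear in this section, so the root has exactly one child. All limits are taken with $\underline N\to\infty$.

### 3.1 The case of equal widths

Let $N_1=\dots=N_L=N\ge d$. Write $p=p(T)$, let $p_e$ be the number of inputs below the edge $e$, and define the *balance* of $T$ as
$$
\beta=\max_e\ \min(p_e,\,p-p_e).
$$

On each side of $e$, a cut either contains a hidden vertex or contains all the inputs on that side. In the first case the endpoint of $e$ is an optimal choice. Hence $\mathsf D_e=\min(N,d^{p_e})\min(N,d^{p-p_e})$, and
$$
\mathsf D(T)=\min\{d^p,\ Nd^\beta,\ N^2\}.
$$

**Corollary 2.** *Let $j,k\ge0$ be integers. If $d^k\ll n\ll d^{k+1}$, $Nd^j\ll n\ll Nd^{j+1}$ and $n\ll N^2$, then*
$$
\mathcal R_n\to\mathbb P\big(p(\mathcal T)>k,\ \beta(\mathcal T)>j\big).
$$
*If $n\gg N^2$, then $\mathcal R_n\to0$.*

For $N\asymp d$, the error is that of the best affine approximation throughout $d\ll n\ll d^2$. Wider networks have intermediate stages.

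For example, take $L=2$, $N=d^2$, and $\sigma_1=\sigma_2=\sqrt2\max(\cdot,0)$. Both layers have
$$
\xi(t)=\frac1\pi\Big(\sqrt{1-t^2}+t(\pi-\arccos t)\Big).
$$
Let $d^3\ll n\ll d^4$, so that there are far fewer samples than weights. The event $\beta\le1$ occurs in two ways. Either every level-1 vertex has at most one input, or exactly one has more and the others have at most one input in total. With $a=1/\pi$, this gives
$$
\mathcal R_n\to1-\xi\big(a+\tfrac12\big)-\big(\tfrac12-a\big)\Big(\xi'(a)+\tfrac12\xi''(a)\Big)\approx0.018 .
$$
By (20) below, kernel ridge regression has limiting error at least $\mathbb P(p\ge4)\approx0.038$.

### 3.2 A narrow first layer

Let $L=2$ and $N_1\le\min(d,N_2)$. Let $r(T)$ count the level-1 vertices that have at least one input. The generating function of $r(\mathcal T)$ is $\xi_2\big(\mu_{1,0}^2+(1-\mu_{1,0}^2)t\big)$.

Trees with $p\le1$ have $\mathsf D=d^p$. Suppose that $p\ge2$. An edge to an input costs $dN_1$. An edge from the level-2 vertex to one of the $r$ vertices just counted costs $N_1\min(N_2,N_1^{r-1})$. Every other edge costs $\min(N_2,N_1^r)$. Therefore
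$$
\mathsf D(T)=\max\big\{dN_1,\ \min(N_1^r,\,N_1N_2)\big\}.
$$

**Corollary 3.** *If $d\ll n\ll dN_1$, then $\mathcal R_n\to\mathbb P(p(\mathcal T)\ge2)$. If $dN_1\ll n\ll N_1N_2$ and $N_1^k\ll n\ll N_1^{k+1}$ for an integer $k$, then $\mathcal R_n\to\mathbb P(r(\mathcal T)>k)$.*

In the second regime the degree of a component in $x$ no longer matters. What counts is its degree in the $N_1$ hidden features.

## 4 Optimality of kernel ridge regression

Let the readout be linear and $\Delta>0$. The covariance kernel of the teacher is $K(x,x')=\mathbb E_W[f(x)f(x')]$. Writing $X$ for the training covariates, kernel ridge regression (KRR) predicts
$$
\hat f^K_n(x)=K(x,X)\big(K(X,X)+\Delta I\big)^{-1}y .
$$
Its error $\mathcal R_n^K=\|f-\hat f_n^K\|^2$ is the smallest among all predictors that are linear in $y$ given the covariates.

Theorem 1 leaves open the windows $n\asymp d^k$. The next result covers all such windows below $dN_*$.

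**Theorem 2 (Range of optimality of KRR).** *Suppose that Assumption 1 holds, the readout is linear, and $\Delta>0$.*

*(a) For every $\varepsilon>0$ there is $C$ such that, if $\underline N\ge C$ and $1\le n\le dN_*/C$, then*
$$
0\le\mathcal R_n^K-\mathcal R_n\le\varepsilon .
$$

*(b) Suppose that each hidden activation has $\mu_{l,1}\ne0$ and infinitely many nonzero Hermite coefficients. If $\underline N\to\infty$, $n\gg dN_*$, and $d^k\ll n\ll d^{k+1}$ for some integer $k$, then*
$$
\liminf\,(\mathcal R_n^K-\mathcal R_n)>0 .
$$

Part (b) applies to the ReLU, tanh and sign activations.

**Remark 4.1 (When the error vanishes).** Let $P=\max_lN_{l-1}N_l$, which is the number of weights up to a factor $L+1$. By (4) and (5), $\mathcal R_n\to0$ if $n\gg P$.

Conversely, take the activations of Theorem 2(b) and the scaling of Corollary 1(b). For every $r$, some tree with $\pi(T)>0$ has at least $r$ children at each hidden vertex. A shield of $e$ that omits a hidden endpoint must contain at least $r-1$ vertices of levels at most $L$ on that side. For large $r$ this costs more than the endpoint, so $\mathsf D(T)=P$. The error therefore stays bounded below if $n\ll P$. For these networks, nonlinear methods begin to help at $n\asymp dN_*$, and learning is complete only beyond $n\asymp P$.

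## 5 Outline of the proofs

### 5.1 Three estimates for the components

The first estimate shows that the components exhaust the network.

**Proposition 1 (Mass).** *The moments of $f(x)$ are bounded uniformly in the widths. As $\underline N\to\infty$, we have $\|f\|^2\to1$ and $\|f_T\|^2\to\pi(T)$ for every tree $T$.*

The second shows that a component cannot be predicted from much less information than its cut dimension. Below, $\mathbb E[f_T\mid\mathcal M]$ is the function $x\mapsto\mathbb E[f_T(x)\mid\mathcal M]$, evaluated at an independent test point.

**Proposition 2 (Components of large dimension).** *For every tree $T$ with at least one edge there is $C_T$ such that, if $\underline N\ge C_T$, every random variable $\mathcal M$ satisfies*
$$
\big\|\mathbb E[f_T\mid\mathcal M]\big\|\le C_T\Big(\frac{I(W;\mathcal M)}{\mathsf D(T)}\Big)^{1/4}.
$$

The third places the other components near a small class. Recall that the pseudo-dimension $\mathrm{Pdim}(\mathcal G)$ is the largest $m$ for which there are points $x^{(j)}$ and thresholds $t_j$ such that $(g(x^{(j)})-t_j)_{j\le m}$ takes all $2^m$ strict sign patterns as $g$ ranges over $\mathcal G$.

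**Proposition 3 (Components of small dimension).** *For every finite set $\mathcal F$ of trees and $\delta>0$ there is $A\ge1$ with the following property. If $\underline N\ge A$ and $\emptyset\ne\mathcal L\subseteq\mathcal F$, there is a deterministic polynomial $g_w(x)$ in the weights $w$ and the input $x$ such that*
$$
\|g_W-f_{\mathcal L}\|\le\delta,\qquad \mathrm{Pdim}\{g_w:w\text{ real}\}\le A\max_{T\in\mathcal L}\mathsf D(T).
$$

### 5.2 Proof of the master theorem

**Step 1: Truncation.** Fix $\delta\in(0,1)$ and a finite set $\mathcal F$ with $\pi(\mathcal F)\ge1-\delta$. We take $C$ large in terms of $\delta$ and $\mathcal F$, and the constants in $O(\cdot)$ below are absolute. By Proposition 1, for $\underline N\ge C$,
$$
\big|\|f\|^2-1\big|\le\delta,\qquad\sum_{T\in\mathcal F}\big|\|f_T\|^2-\pi(T)\big|\le\delta,\qquad\|f-f_{\mathcal F}\|^2\le3\delta. \tag{7}
$$

**Step 2: Lower bound.** Let $\mathcal H=\{T\in\mathcal F:\mathsf D(T)>Cn\}$. Since $f-f_{\mathcal H}$ is orthogonal to $f_{\mathcal H}$, every predictor $\hat f$ satisfies
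$$
\|f-\hat f\|^2=\|f-f_{\mathcal H}-\hat f\|^2+\|f_{\mathcal H}\|^2-2\langle\hat f,f_{\mathcal H}\rangle. \tag{8}
$$

If $\Delta>0$, the capacity bound for the Gaussian channel gives $I(W;\mathcal D_n)\le\frac n2\log(1+2/\Delta)$. If the labels take $m$ values, then $I(W;\mathcal D_n)\le n\log m$. In both cases, Proposition 2 and $\|\hat f_n\|\le\|f\|\le2$ give, for $C$ large,
$$
|\langle\hat f_n,f_{\mathcal H}\rangle|\le2\sum_{T\in\mathcal H}\big\|\mathbb E[f_T\mid\mathcal D_n]\big\|\le\delta .
$$
By (7), $\|f_{\mathcal H}\|^2\ge\mathsf R(Cn)-2\delta$. Hence
$$
\mathcal R_n\ge\|f-f_{\mathcal H}-\hat f_n\|^2+\mathsf R(Cn)-4\delta. \tag{9}
$$

**Step 3: Upper bound.** Let $\mathcal L=\{T\in\mathcal F:\mathsf D(T)\le n/C\}$. By (7),
$$
\|f-f_{\mathcal L}\|^2\le\mathsf R(n/C)+3\delta .
$$
If $\mathcal L$ is empty, the zero predictor has this error. Otherwise take $g_w$ from Proposition 3, whose class has pseudo-dimension at most $An/C$.

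Choose $B$ with $\mathbb Ey^4\le\delta^2B^2$, and let $[\,\cdot\,]$ denote clipping to $[-B,B]$. The function $\bar f(x)=\mathbb E\big[[y]\mid W,x\big]$ satisfies $|\bar f|\le B$ and $\|\bar f-f\|\le\delta$. Let $\tilde f$ minimize
$$
\frac1n\sum_{j\le n}\big([y_j]-h(x^{(j)})\big)^2
$$
to within $\delta$ over the functions $h=[g_w]$ with $w$ rational. Given $W$, the population version of this loss is $\mathbb E_x(h-\bar f)^2$ plus a constant, and it is continuous in $w$.

We use the following standard bound. For a class of pseudo-dimension at most $D$, where $D\ge1$, with predictions and labels in $[-B,B]$, the expected supremum of the gap between empirical and population square loss is at most $C_0B^2\sqrt{D/n}$, with $C_0$ universal [VW96, Theorems 2.6.7 and 2.14.1]. Clipping does not increase the pseudo-dimension, so
$$
\|\tilde f-\bar f\|^2\le\|[g_W]-\bar f\|^2+\delta+2C_0B^2\sqrt{A/C}.
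$$
Moreover,
$$
\|[g_W]-\bar f\|\le\|g_W-\bar f\|\le\|f-f_{\mathcal L}\|+2\delta .
$$
For $C$ large we conclude that
$$
\mathcal R_n\le\|f-\tilde f\|^2\le\mathsf R(n/C)+O(\delta). \tag{10}
$$

**Step 4: Concluding.** For small $\delta$, (9) and (10) imply (5). They also give
$$
\|f-f_{\mathcal H}-\hat f_n\|^2\le\mathsf R(n/C)-\mathsf R(Cn)+O(\delta).
$$
The function $f-f_{\mathcal H}-f_{\le Cn}$ is an orthogonal projection of $f-f_{\mathcal F}$, so its norm is at most $\sqrt{3\delta}$. This proves (6). ∎

## Appendix A. Proofs of the estimates for the components

### A.1 Proof of Proposition 1

All limits in this section are taken as $\underline N\to\infty$.

**Step 1: Norms of the layers.** Let $q_l=|\phi^l|^2/N_l$. Given $\phi^{l-1}$, the coordinates of $\phi^l$ are i.i.d. with the law of $\sigma_l(\sqrt{q_{l-1}}\,G)$. By induction and polynomial growth, all moments of all $q_l$ are bounded uniformly in the widths.

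The functions
$$
q\mapsto\mathbb E\sigma_l(\sqrt qG)^2,\qquad q\mapsto\mathbb E[\sigma_l(\sqrt qG)\mathrm{He}_r(G)]
$$
have polynomial growth. They are continuous at $q=1$, as the change of variable $t=\sqrt q\,G$ shows. The conditional Chebyshev inequality then gives, by induction, $q_l\to1$ in probability for $l\le L$. It follows that $\|f\|^2\to1$.

**Step 2: Integrating out one layer.** Let $w$ be a standard Gaussian vector, $u$ a unit vector, and $j_1,\dots,j_r$ distinct indices. Then
$$
\mathbb E[w_{j_1}\cdots w_{j_r}\mid w\cdot u=t]=\mathrm{He}_r(t)\,u_{j_1}\cdots u_{j_r}. \tag{11}
$$
This follows by comparing coefficients in $\mathbb E[e^{s\cdot w-|s|^2/2}\mid w\cdot u=t]=e^{t\,s\cdot u-(s\cdot u)^2/2}$.

Fix a labelling $i$ of $T$. Let $\Phi_l=\prod_{v\in T_l}\phi^l_{i_v}$. Let $\Pi_l$ be the product of those factors of $\chi_i$ that are input coordinates or entries of $W^1,\dots,W^l$. Set
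$$
a_l=\mathbb E[\Phi_l\Pi_l]\prod_{j<l}N_j^{|T_j|/2}.
$$
Then $a_0=1$, and $a_{L+1}$ equals
$$
c_T:=\langle f,\chi_i\rangle\prod_vN_v^{1/2}.
$$
By permutation symmetry, $c_T$ does not depend on $i$.

Fix $l\ge1$. Write $N=N_{l-1}$, $k=|T_{l-1}|$, $q=q_{l-1}$, and $u=\phi^{l-1}/|\phi^{l-1}|$, with $u=0$ if $\phi^{l-1}=0$. Define
$$
\Psi(q)=\prod_{v\in T_l}\mathbb E_G[\sigma_l(\sqrt qG)\mathrm{He}_{r_v}(G)],\qquad U=\prod_{v\in T_{l-1}}\sqrt N\,u_{i_v}.
$$
The rows of $W^l$ are independent, and $\Phi_{l-1}=q^{k/2}U$. Hence (11) gives
$$
N^{k/2}\,\mathbb E[\Phi_l\Pi_l]=\mathbb E[\Psi(q)U\,\Pi_{l-1}]=\Psi(1)\,\mathbb E[\Phi_{l-1}\Pi_{l-1}]+\mathbb E[\Xi\,\Pi_{l-1}], \tag{12}
$$
where $\Xi=\big(\Psi(q)-\Psi(1)q^{k/2}\big)U$.

**Step 3: The error term.** The coordinates of $u$ are exchangeable given $q$, and $|u|\le1$. Summing over all $k$-tuples of distinct indices shows that
$$
\mathbb E[U^2\mid q]\le\frac{N^k}{N(N-1)\cdots(N-k+1)}\le2
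$$
for large $N$. By Step 1, $\|\Xi\|\to0$.

Now permute the neurons of the levels below $l-1$, together with their weights and, at level $0$, the coordinates of $x$. This preserves both $\Xi$ and the law of $(W,x)$. It sends $\Pi_{l-1}$ to at least $c\prod_{j<l-1}N_j^{|T_j|}$ distinct orthonormal monomials, where $c>0$ depends only on $T$. All of them have the same inner product with $\Xi$. Bessel's inequality gives
$$
\big|\mathbb E[\Xi\,\Pi_{l-1}]\big|\prod_{j<l-1}N_j^{|T_j|/2}\le c^{-1/2}\|\Xi\|\to0 .
$$
Thus (12) becomes $a_l=\Psi(1)a_{l-1}+o(1)$, and
$$
c_T\to\prod_{v\notin T_0}\sqrt{r_v!}\,\mu_{l(v),r_v}.
$$
There are $(1+o(1))\prod_vN_v/|\mathrm{Aut}\,T|$ monomials of shape $T$. By (3), $\|f_T\|^2\to\pi(T)$. ∎

### A.2 Colored networks

A *coloring* $I$ assigns each neuron of level $l$ to a vertex of $T_l$, for every $l$ with $T_l\ne\emptyset$. Let $I_v\subseteq[N_v]$ be the set of neurons assigned to $v$, and define
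$$
F_{T,I}=\prod_vN_v^{-1/2}\sum_{i\in\prod_vI_v}\chi_i .
$$
The monomials in this sum are distinct, so $\|F_{T,I}\|\le1$. An edge $e=(u,v)$ uses the block $W_e=(W^{l(u)}_{jk})_{j\in I_u,k\in I_v}$. Different edges use disjoint blocks, and $F_{T,I}$ is linear in each block.

Under a uniformly random coloring, a given labelling belongs to $\prod_vI_v$ with probability $\rho_T=\prod_l|T_l|^{-|T_l|}$. Hence
$$
f_T=\kappa_T\,\mathbb E_IF_{T,I},\qquad\kappa_T=\frac{c_T}{\rho_T|\mathrm{Aut}\,T|}. \tag{13}
$$
By Section A.1, $\kappa_T$ is bounded for large $\underline N$.

Fix a coloring and an edge $e$, and let $W_{-e}$ denote all weights of the network outside $W_e$. Identify $F_{T,I}$ with its coefficient vector on the orthonormal functions $\prod_{v\in T_0}x_{i_v}$, and regard $W_e$ as a vector. Then
$$
F_{T,I}=\mathbf A_eW_e,
$$
where the matrix $\mathbf A_e$ depends only on $W_{-e}$. Its rows are indexed by the labels of the inputs and its columns by the labels of the two endpoints of $e$. Let $E$ be the edge set of $T$.

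**Lemma 1.** $\mathbb E\,\mathrm{Tr}\big[(\mathbf A_e^{\mathsf T}\mathbf A_e)^2\big]\le3^{|E|}/\mathsf D_e(T)$.

*Proof.* Write $W_{e'}(i)$ for the weight that the labelling $i$ places on the edge $e'$. The trace equals
$$
\prod_vN_v^{-2}\sum_{i^1,i^2,i^3,i^4}\ \prod_{e'\ne e}\ \prod_{a=1}^4W_{e'}(i^a).
$$
The sum is restricted by $i^1=i^2$ and $i^3=i^4$ on the inputs, and by $i^2=i^3$ and $i^4=i^1$ on the endpoints of $e$.

The blocks are independent. By Wick's formula, the expectation is a sum over choices of a pairing of $\{1,2,3,4\}$ for each edge $e'\ne e$. Each pairing forces the paired labels to agree at both endpoints of $e'$.

Fix such a choice. Attach each pairing to both endpoints of its edge, attach $\{23|41\}$ to the endpoints of $e$, and attach $\{12|34\}$ to the inputs. Every vertex now carries at least one pairing. Let $S$ be the set of vertices that carry two different pairings.

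At $v\in S$ all four labels agree, which leaves at most $N_v$ choices. At any other vertex there are at most $N_v^2$ choices. This choice of pairings therefore contributes at most $\prod_{v\in S}N_v^{-1}$.

Along a path that avoids $S$, the pairing is constant. Such a path cannot join an endpoint of $e$ to an input, so $S$ shields $e$. Each of the at most $3^{|E|}$ choices thus contributes at most $1/\mathsf D_e(T)$. ∎

**Lemma 2.** *For every complex value of $W_{-e}$, $\ \mathrm{rank}\,\mathbf A_e\le\mathsf D_e(T)$.*

*Proof.* Let $S$ shield $e$. Let $V$ be the set of vertices joined to an endpoint of $e$ by a path that avoids $S$. Then $V$ contains no input. The endpoints of $e$ and all neighbors of $V$ lie in $V\cup S$.

Fix the labels $i_S$ on $S$. Multiply the weights on $e$ and on the edges that meet $V$, and sum over the labels on $V$. This gives a number $\alpha(i_S)$ that does not depend on $x$. The remaining factors, summed over the remaining labels, give a function $\psi_{i_S}(x)$ that does not depend on $W_e$.

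Thus $F_{T,I}=\sum_{i_S}\alpha(i_S)\psi_{i_S}$. As $W_e$ varies, this stays in a space of dimension at most $\prod_{v\in S}N_v$. ∎

### A.3 Proof of Proposition 2

The Donsker–Varadhan inequality with a linear test function shows that any law $\nu$ with mean $m$ satisfies
$$
\mathrm{KL}\big(\nu\,\|\,\mathsf N(a,vI)\big)\ge\frac{|m-a|^2}{2v}. \tag{14}
$$

Fix a coloring and choose $e$ with $\mathsf D_e(T)=\mathsf D(T)$. Set
$$
\hat W_e=\mathbb E[W_e\mid\mathcal M,W_{-e}],\qquad\Gamma=\mathbb E[\hat W_e\hat W_e^{\mathsf T}\mid W_{-e}].
$$
Since $W_e$ is standard Gaussian and independent of $W_{-e}$, we have $0\preceq\Gamma\preceq I$. By (14) and the chain rule,
$$
\mathbb E\,\mathrm{Tr}\,\Gamma^2\le\mathbb E|\hat W_e|^2\le2I(W_e;\mathcal M\mid W_{-e})\le2I(W;\mathcal M).
$$
Jensen's inequality, Cauchy–Schwarz and Lemma 1 now give
$$
\big\|\mathbb E[F_{T,I}\mid\mathcal M]\big\|^2\le\mathbb E|\mathbf A_e\hat W_e|^2=\mathbb E\,\mathrm{Tr}(\mathbf A_e^{\mathsf T}\mathbf A_e\Gamma)\le\Big(\frac{2\cdot3^{|E|}\,I(W;\mathcal M)}{\mathsf D(T)}\Big)^{1/2}.
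$$
This holds for every coloring. The proposition follows from (13) and the triangle inequality. ∎

### A.4 Proof of Proposition 3

**Lemma 3.** *Let $\Theta:\mathbb C^P\to\mathbb C^Q$ be a polynomial map of degree at most $k$ with real coefficients. Suppose that its Jacobian has rank at most $r$ everywhere. For any feature map $z$ with values in $\mathbb R^Q$, the class $\{x\mapsto\Theta(w)\cdot z(x):w\in\mathbb R^P\}$ has pseudo-dimension at most $C_kr$, where $C_k$ depends only on $k$.*

*Proof.* We use a standard fact about the image of a polynomial map on a complex affine space [Mum76]. Its Zariski closure is irreducible, has dimension equal to the maximal rank of the Jacobian, and coincides with its Euclidean closure.

We may assume that the maximal rank is exactly $r\ge1$ and is attained at $w_0$. Choose an $r$-dimensional complex affine space $H\ni w_0$ on which the differential at $w_0$ is injective. The closures of $\Theta(H)\subseteq\Theta(\mathbb C^P)$ are both irreducible of dimension $r$, so they are equal.

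Every function in the class is therefore a pointwise limit of functions $x\mapsto\mathrm{Re}\,\Theta(h)\cdot z(x)$ with $h\in H\cong\mathbb R^{2r}$. These functions realize every strict sign pattern that the class realizes on finitely many points.

By Warren's theorem [War68], $m\ge v$ real polynomials of degree at most $k$ in $v$ variables have at most $(4ekm/v)^v$ strict sign patterns. So if the class shatters $m\ge2r$ points, then $2^m\le(2ekm/r)^{2r}$. This forces $m\le C_kr$. ∎

For each $T\in\mathcal L$, draw $m$ independent colorings $I_{T,1},\dots,I_{T,m}$, and set
$$
g=\sum_{T\in\mathcal L}\frac{\kappa_T}m\sum_{j=1}^mF_{T,I_{T,j}} .
$$
By (13), the average of $\|g-f_{\mathcal L}\|^2$ over the colorings is at most $\sum_{T\in\mathcal F}\kappa_T^2/m$. Choose $m$, depending only on $\mathcal F$ and $\delta$, so that this is at most $\delta^2$. Then fix colorings with $\|g-f_{\mathcal L}\|\le\delta$.

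Let $\Theta(w)$ be the coefficient vector of $g_w$ as a polynomial in $x$. The degree of $\Theta$ is bounded in terms of $\mathcal F$. The Jacobian of $F_{T,I}$ with respect to the weights consists of the blocks $\mathbf A_e$, $e\in E(T)$. By Lemma 2, the Jacobian of $\Theta$ has rank at most
$$
m\sum_{T\in\mathcal L}|E(T)|\,\mathsf D(T)
$$
at every complex point. Lemma 3 completes the proof. ∎

## Appendix B. Proofs for kernel ridge regression

The readout is linear throughout this appendix. We write $f(X)=(f(x^{(j)}))_{j\le n}$.

### B.1 A Gaussian coupling

**Proposition 4.** *For every $\delta>0$ there is $C$ with the following property. If $\underline N\ge C$ and $1\le n\le dN_*/C$, there is a random vector $V\in\mathbb R^n$, centered Gaussian given $X$, such that $\mathbb E|f(X)-V|^2\le\delta n$.*

*Proof.* **Step 1: A martingale decomposition.** Choose a finite set $\mathcal F$ of trees with $\pi(T)>0$ such that $\|f-f_{\mathcal F}\|^2\le\delta/8$ for large $\underline N$. In each of these trees the root has one child, so the hidden vertices form a connected set.

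Split $[d]$ into $M$ blocks $J_1,\dots,J_M$ of size at most $\lceil d/M\rceil$. Delete from $f_{\mathcal F}$ all monomials with two inputs in the same block. This removes at most a fraction $p(T)^2/M$ of $\|f_T\|^2$. For $M$ large, the resulting function $h$ satisfies $\|f-h\|^2\le\delta/4$. Constants $C'$ below depend on $\mathcal F$ and $M$.

Write $h=\sum_{a=0}^Mh_a$. Here $h_0$ collects the monomials with no input, and $h_a$ for $a\ge1$ collects those whose last input block is $J_a$. The coefficient of a monomial depends only on its shape, so
$$
h_0=\sum_{k\le N_L}W^{L+1}_{1k}\psi_{0,k},\qquad h_a(x)=\frac1{\sqrt d}\sum_{i\in J_a}\sum_{k\le N_1}W^1_{ki}x_i\,\psi_{a,k}(x)\quad(a\ge1). \tag{15}
$$
The polynomials $\psi_{0,k}$ involve only $W^2,\dots,W^L$. For $a\ge1$, the polynomials $\psi_{a,k}$ involve only $W^2,\dots,W^{L+1}$, and the columns of $W^1$ and coordinates of $x$ in earlier blocks.

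Each $\psi_{a,k}$ is a sum of monomials indexed by subtrees $t$ of the network graph. These subtrees have bounded size, contain the neuron $k$, and have a connected hidden part. The coefficient of $t$ is at most $C'\prod_{v\in t}N_v^{-1/2}$ in absolute value.

**Step 2: The conditional covariances concentrate.** Let $Q_a(x,x')=\sum_k\psi_{a,k}(x)\psi_{a,k}(x')$. We claim that, whether $x'$ equals $x$ or is an independent copy,
$$
\mathbb E_{x,x'}\mathrm{Var}_W\,Q_a(x,x')\le C'/N_* . \tag{16}
$$

Expand the variance over subtrees $t_1,t_2\ni k$ and $t_3,t_4\ni k'$. A term vanishes unless both of the following hold:

1. Every edge lies in an even number of the four trees.
2. The unions $t_1\cup t_2$ and $t_3\cup t_4$ share an edge.

By condition 1, every neuron other than the output lies in an even number of the trees. Indeed, it has exactly one upward edge in each tree that contains it. The only exception is level $L$ when $a=0$, where the neurons are $k$ and $k'$ and the claim is immediate.

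We next show that some hidden neuron lies in all four trees. Suppose not. Then $k$ lies in exactly $t_1$ and $t_2$. If a hidden neuron lies in exactly these two trees, then so does every edge of $t_1\cup t_2$ at that neuron, and so does every hidden neighbor along such an edge. The hidden parts are connected and every edge has a hidden endpoint. Hence no edge of $t_1\cup t_2$ lies in $t_3\cup t_4$, which contradicts condition 2.

There are boundedly many patterns in which the four trees can overlap. If the neuron $v$ lies in $m_v$ of the trees, a pattern contributes at most $C'\prod_vN_v^{1-m_v/2}$. Apart from the output, whose width is $1$, all $m_v$ are at least $2$, and one hidden neuron has $m_v=4$. This proves (16).

**Step 3: The coupling.** Condition on $X$ and $W^2,\dots,W^L$. Reveal $W^{L+1}$ at time $0$, and the columns of $W^1$ in $J_a$ at time $a\ge1$. By (15), given the past, $h_a(X)$ is centered Gaussian with covariance $\Gamma_a$, where
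$$
\Gamma_0=Q_0\mathbf 1\mathbf 1^{\mathsf T},\qquad(\Gamma_a)_{jj'}=\Big(\frac1d\sum_{i\in J_a}x_i^{(j)}x_i^{(j')}\Big)Q_a(x^{(j)},x^{(j')}).
$$
Append $n$ independent standard Gaussians to the block revealed at each time. By polar decomposition we can then write $h_a(X)=\Gamma_a^{1/2}\zeta_a$, with $\zeta_a\sim\mathsf N(0,I_n)$ independent of the past.

Put $\bar\Gamma_a=\mathbb E[\Gamma_a\mid X]$ and $V=\sum_a\bar\Gamma_a^{1/2}\zeta_a$. This vector is centered Gaussian given $X$. The Powers–Størmer inequality [PS70] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for positive semidefinite matrices, where $\|\cdot\|_*$ is the nuclear norm. Since martingale increments are orthogonal,
$$
\mathbb E|h(X)-V|^2\le\sum_{a=0}^M\mathbb E\|\Gamma_a-\bar\Gamma_a\|_* .
$$

By (16), the term $a=0$ is at most $C'n/\sqrt{N_*}$. For $a\ge1$, the two factors in $(\Gamma_a)_{jj'}$ involve disjoint input coordinates. The first has second moment at most $1/d$ if $j\ne j'$, and at most $C'$ if $j=j'$. Hence
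$$
\mathbb E\|\Gamma_a-\bar\Gamma_a\|_F^2\le C'\,\frac{n+n^2/d}{N_*}.
$$
Using $\|\cdot\|_*\le\sqrt n\,\|\cdot\|_F$, we obtain
$$
\mathbb E|h(X)-V|^2\le C'n\sqrt{\frac1{N_*}+\frac n{dN_*}}\le\frac{\delta n}4
$$
for $C$ large. Together with $\mathbb E|f(X)-h(X)|^2\le\delta n/4$, this proves the proposition. ∎

### B.2 Two technical lemmas

The first lemma is a form of the Wasserstein continuity of entropy [PW16]. For a random vector we write $\|U\|^2=\mathbb E|U|^2$.

**Lemma 4.** *Let $U,V$ be centered random vectors with finite second moments, with $V$ Gaussian. Let $Z\sim\mathsf N(0,I)$ be independent of them. Then*
$$
\mathrm{KL}\big(U+Z\,\big\|\,\mathsf N(0,\mathrm{Cov}\,U+I)\big)\le\|U-V\|\big(\|U\|+\|V\|+\|U-V\|\big).
$$

*Proof.* Let $\mathsf h$ denote differential entropy and let $\rho$ be the density of $Y=U+Z$. The function $-\log\rho(y)-|y|^2/2$ is concave, and $-\nabla\log\rho(Y)=Y-\mathbb E[U\mid Y]$. Also $\mathsf h(V+Z)\le-\mathbb E\log\rho(V+Z)$. Expanding around $Y$ gives
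$$
\mathsf h(V+Z)-\mathsf h(U+Z)\le\mathbb E\big[(V-U)\cdot(U+Z-\mathbb E[U\mid Y])\big]+\tfrac12\|U-V\|^2 .
$$
The term containing $Z$ has mean zero, so the right side is at most $\|U-V\|\,\|U\|+\frac12\|U-V\|^2$.

Let $(U',V')$ be jointly Gaussian with the covariance of $(U,V)$. The same argument bounds $\mathsf h(U'+Z)-\mathsf h(V'+Z)$ by $\|U-V\|\,\|V\|+\frac12\|U-V\|^2$. Since $V'$ has the law of $V$, adding the two bounds controls $\mathsf h(U'+Z)-\mathsf h(U+Z)$, which is the divergence in the statement. ∎

**Lemma 5.** *There is $C_1$, independent of the widths, such that $\mathcal R^K_m-\mathcal R^K_{m+1}\le C_1/(m+1)$ for all $m$.*

*Proof.* The error of KRR depends only on second moments. It therefore equals the average posterior variance of a Gaussian process with kernel $K$.

Take $m+2$ i.i.d. points. Let $\Sigma$ be the $2\times2$ posterior covariance of this process at the first two points, given noisy labels at the others. Then
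$$
\mathcal R^K_m-\mathcal R^K_{m+1}=\mathbb E\frac{\Sigma_{12}^2}{\Delta+\Sigma_{22}} .
$$
Let $\Omega=(K(X,X)+\Delta I)^{-1}$ and $\lambda_j=\Delta+K(x^{(j)},x^{(j)})$. The upper left $2\times2$ block of $\Omega$ is $(\Sigma+\Delta I)^{-1}$, so $|\Sigma_{12}|\le\lambda_1\lambda_2|\Omega_{12}|$. We also have $\lambda_1^2\lambda_2^2\le(\lambda_1^4+\lambda_2^4)/2$ and $\sum_j\Omega_{1j}^2\le\Delta^{-2}$. By exchangeability,
$$
\mathcal R^K_m-\mathcal R^K_{m+1}\le\frac{\mathbb E[\lambda_1^4\Omega_{12}^2]}\Delta\le\frac{\mathbb E\lambda_1^4}{\Delta^3(m+1)} .
$$
The last expectation is bounded by Proposition 1. ∎

### B.3 Proof of Theorem 2(a)

Fix $\delta,\eta\in(0,1)$. Constants $C_2$ below do not depend on $\delta$ or $\eta$. Apply Proposition 4 with $3n$ points, and then Lemma 4 conditionally on $X$ after dividing by $\sqrt\Delta$. For $C$ large this gives
$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(y\mid X)\,\big\|\,\mathsf N(0,K(X,X)+\Delta I)\big)\le C_2\sqrt\delta\,n. \tag{17}
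$$

Under the true law, $y_{m+1}$ has mean $\hat f_m(x^{(m+1)})$ given $X$ and the earlier labels. Under the Gaussian law, its conditional distribution is $\mathsf N(\hat f^K_m(x^{(m+1)}),v_m)$, where $v_m\le\Delta+K(x^{(m+1)},x^{(m+1)})$ depends only on $X$. Set
$$
\gamma_m=\mathbb E\big[(\hat f_m-\hat f_m^K)^2(x^{(m+1)})\,\big|\,X\big].
$$
The chain rule for the divergence, with (14) and (17), yields
$$
\sum_{m<3n}\mathbb E[\gamma_m/v_m]\le C_2\sqrt\delta\,n. \tag{18}
$$

The Bayes residual is orthogonal to every function of the data. Hence $\mathbb E\gamma_m=\mathcal R^K_m-\mathcal R_m$ and $\gamma_m\le v_m-\Delta$. By Cauchy–Schwarz, $(\mathbb E\gamma_m)^2\le\mathbb E[\gamma_m/v_m]\,\mathbb Ev_m^2$. Since $\mathbb Ev_m^2$ is bounded, (18) gives
$$
\sum_{m<3n}(\mathcal R^K_m-\mathcal R_m)^2\le C_2\sqrt\delta\,n. \tag{19}
$$

The interval $[n,(1+\eta)n]$ contains at least $\eta n$ integers. By (19), one of them, say $m$, satisfies $(\mathcal R^K_m-\mathcal R_m)^2\le C_2\sqrt\delta/\eta$. Using $\mathcal R_m\le\mathcal R_n$ and Lemma 5,
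$$
\mathcal R^K_n-\mathcal R_n\le(\mathcal R^K_n-\mathcal R^K_m)+(\mathcal R^K_m-\mathcal R_m)\le C_1\eta+\big(C_2\sqrt\delta/\eta\big)^{1/2}.
$$
Choosing first $\eta$ and then $\delta$ small proves (a). ∎

### B.4 Proof of Theorem 2(b)

**Step 1: The error of KRR.** Let $T$ have $p>k$ inputs, and write
$$
f_T=\sum_{J\subseteq[d],\,|J|=p}\theta_J(W)\prod_{i\in J}x_i .
$$
Different coefficients $\theta_J$ involve different monomials in $W$, so they are orthogonal. By symmetry, each has second moment $\|f_T\|^2/\binom dp$.

The predictor $\hat f^K_n$ lies in the span of the $n$ functions $K(\cdot,x^{(j)})$, and this span is independent of $W$. The projection of $f_T$ onto it therefore has squared norm at most $n\|f_T\|^2/\binom dp$, which tends to $0$. Since $\|\hat f_n^K\|\le\|f\|$, we get $\langle\hat f^K_n,f_T\rangle\to0$.

Apply (8) with $\mathcal H$ any finite set of such trees, and use Proposition 1. Letting $\mathcal H$ increase gives
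$$
\liminf\mathcal R^K_n\ge\mathbb P\big(p(\mathcal T)>k\big). \tag{20}
$$

**Step 2: A component that KRR misses.** For each hidden level $l$, choose $r>k$ with $\mu_{l,r}\ne0$. Let $T^{(l)}$ consist of a path from the root to a vertex $v$ of level $l$, together with $r$ paths from $v$ down to the inputs that meet only at $v$. The assumptions give $\pi(T^{(l)})>0$.

An edge above $v$ is shielded by $\{v\}$. An edge below $v$ is shielded by $v$ and one input. Hence $\mathsf D(T^{(l)})\le dN_l$, which is $o(n)$ when $l$ is the narrowest hidden layer. By (4), every tree with at most $k$ inputs also has $\mathsf D(T)\le d^k=o(n)$. Theorem 1 gives
$$
\limsup\mathcal R_n\le\mathbb P\big(p(\mathcal T)>k\big)-\min_{1\le l\le L}\pi(T^{(l)}).
$$
Together with (20), this proves (b). ∎
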